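# Bounding the Number of Latent Variables Needed in a Path Diagram with Uncorrelated Latent Errors

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A linear structural equation model (SEM) for $n$ measured variables may contain any number of latent variables, connected in any way. A researcher who asks what else could have produced the data therefore faces infinitely many path diagrams. This does no harm if only zero partial correlations are used, because d-separation then sorts the diagrams into finitely many classes. But latent variables also impose tetrad equations, equations of higher degree, and inequalities, which do not come from any finite list given in advance.

We show that the number of latent variables can nevertheless be bounded. Suppose that the error of each latent variable is uncorrelated with every other error. Then any path diagram can be replaced by one with at most $f(n)$ latent variables, where $f$ is computable. Apart from limiting cases, the two diagrams generate the same covariance matrices and the same effects of interventions on the measured variables. Feedback is allowed anywhere, as are correlated errors among the measured variables.

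This theorem bears on three questions that arise from Spirtes, Richardson, Meek, Scheines and Glymour (1998).

- **How many different latent variable models are there?** With uncorrelated latent errors there are finitely many, apart from limiting cases. With correlated latent errors there are infinitely many, even for three measured variables. With no restriction on the diagram at all, only finitely many sets of equality constraints occur.

- **What do all the explanations of a covariance matrix have in common?** Assume faithfulness and uncorrelated latent errors. We give an algorithm that finds exactly the ancestor relations and total effects among measured variables on which all explanations agree, and a consistent estimator of them. Neither needs a time order, pure indicators, or a limit on the number of latent variables.

- **When can correlated errors be replaced by latent causes?** Apart from limiting cases, this is decidable for every path diagram.

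The bound we obtain is far too large for practical search. The results establish what can be determined in principle.

Section 2 describes these problems and earlier work on them. Section 3 states the main theorem and shows that its hypothesis is needed, and section 4 applies it. The proofs are in section 6.

## 2. Problems in Latent Variable Modelling

### 2.1. *Covariance Equivalence*

In nonparametric acyclic models, a latent variable that has parents can be bypassed, and this leaves finitely many models (Evans 2016). The same step changes a linear model. If $X_1$ and $X_2$ affect $Y_1$ and $Y_2$ through a single latent variable, the $2\times2$ matrix of effects has rank one. Direct arrows would lose this constraint, and deeper latent networks impose further constraints.

Vanishing minors are described by trek separation (Sullivant, Talaska and Draisma 2010). There are also constraints that are not minors, such as the pentads of factor analysis (Drton, Sturmfels and Sullivant 2007). Van Ommen and Mooij (2017) call two diagrams algebraically equivalent if they entail the same equations. Van Ommen (2024) tests this relation for bow-free acyclic diagrams without latent variables. Dai, Albrecht, Spirtes and Zhang (2026) characterize equivalence with arbitrary latent variables and feedback, but for non-Gaussian errors. For covariance matrices, we know of no earlier result showing that the number of classes is finite.

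### 2.2. *Features Common to Equivalent Diagrams*

For acyclic diagrams, the features fixed by conditional independence are well understood (Zhang 2008). Entner, Hoyer and Spirtes (2013) use independence to find effects when the covariates are known to precede the treatment. Xie et al. (2024) use rank constraints when the latent variables are common causes of all the measured variables.

Ng et al. (2024) show that, under a faithfulness assumption, a suitable score recovers a diagram with the same equality constraints as the true one. To draw causal conclusions from that diagram they restrict the latent structure. Without such restrictions, it is not evident that a search for a rival explanation could ever stop, since the first rival might need more latent variables than have yet been tried.

### 2.3. *Correlated Errors and Latent Causes*

Spirtes et al. (1998) observe that three pairwise correlated errors can make three variables correlate at 0.99, while three pairwise latent causes cannot. Fox, Käufl and Drton (2015) ask which acyclic diagrams generate the same covariance matrices as some directed acyclic graph with latent variables. They answer the question for chain graphs and leave the general case open. Here too there are infinitely many candidates.

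### 2.4. *Related Methods*

Postnikov (2006) reduces planar networks with positive weights to finitely many types, and we borrow his perfect orientations. Kratsch and Wahlström (2012) compress an arbitrary network while preserving its minimum cuts. That preserves the generic ranks of submatrices of its matrix of effects, whereas we must preserve the whole set of such matrices. Deleting an edge inside a large grid follows the irrelevant vertex method of Robertson and Seymour (1995). Lemma 5 is a standard pigeonhole argument.

## 3. Linear Structural Equation Models and Structural Equivalence

The vertices of a path diagram $G$ are a set $\mathbf O$ of $n$ measured variables and a set $\mathbf L$ of latent variables. A **SEM with diagram $G$** is a system $V=BV+\varepsilon$ in which $B_{vu}=0$ unless $u\to v$. The errors are Gaussian with mean zero and positive definite covariance matrix $\Omega$. For $u\ne v$, we require $\Omega_{uv}=0$ unless $u\leftrightarrow v$.

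Parameters may be zero, and no equality constraints are placed on them. We assume that $I-B$ and $I-B_{\mathbf{LL}}$ are invertible. A **directed graph** is a diagram without double-headed arrows. A diagram has **uncorrelated latent errors** if no double-headed arrow has a latent endpoint.

Put $H=B_{\mathbf{OL}}(I-B_{\mathbf{LL}})^{-1}$. Solving for the latent variables leaves equations for $\mathbf O$ with coefficient matrix and error covariance matrix

$$\Lambda=B_{\mathbf{OO}}+HB_{\mathbf{LO}},\qquad \Psi=\operatorname{Cov}(\varepsilon_{\mathbf O}+H\varepsilon_{\mathbf L}).$$

We call $(\Lambda,\Psi)$ the **structural form** of the SEM. It determines the covariance matrix of the measured variables,

$$\Sigma=(I-\Lambda)^{-1}\Psi(I-\Lambda)^{-\mathsf T}.$$

It also determines the result of any intervention that replaces equations of measured variables. In particular, with $A=(I-\Lambda)^{-1}$, the **total effect** of $X$ on $Y$ is $A_{YX}/A_{XX}$. It is defined when $A_{XX}\neq0$.

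Let $\mathcal F(G)$ be the Euclidean closure of the set of structural forms of SEMs with diagram $G$. Let $\mathcal C(G)$ be the closure of the set of their matrices $\Sigma$. Two diagrams are **structurally equivalent over O** if they have the same $\mathcal F$. They are **covariance equivalent over O up to closure** if they have the same $\mathcal C$. Taking closures is what we meant by setting limiting cases aside.

By continuity, the first relation implies the second. Structurally equivalent diagrams also have the same ancestor relations among measured variables, because $X$ is an ancestor of $Y$ exactly when $A_{YX}$ is not identically zero.

**Theorem 1:** There is a computable function $f$ with the following property. Every path diagram $G$ with $n$ measured variables and uncorrelated latent errors is structurally equivalent over $\mathbf O$ to a diagram $G'$ with the same double-headed arrows and at most $f(n)$ latent variables. If $G$ is acyclic, $G'$ can be chosen acyclic.

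The second theorem shows that the hypothesis on errors cannot be dropped. Let $\ell$ be an odd multiple of 3. The diagram $G^{(\ell)}$ has measured variables $X_0,X_1,X_2$, a cycle of latent variables

$$T_1\leftrightarrow T_2\leftrightarrow\cdots\leftrightarrow T_\ell\leftrightarrow T_1,$$

and the directed edges $T_i\to X_{i\bmod 3}$.

**Theorem 2:** The $3\times3$ matrix with unit variances and all correlations equal to $\rho\ge0$ belongs to $\mathcal C(G^{(\ell)})$ if and only if

$$\rho\le \frac1{2\cos(\pi/\ell)}.$$

Hence no two of these diagrams are covariance equivalent, even up to closure.

For $\ell=3,9,15,\ldots$ the bounds are $1,\ 0.532,\ 0.511,\ldots$, decreasing to $1/2$. Thus the gap between correlated errors and latent causes described in section 2.3 has infinitely many gradations.

## 4. Applications

### 4.1. *The Number of Equivalence Classes*

A **constraint** is a polynomial equation in the entries of $\Sigma$ with rational coefficients. A diagram **entails** a constraint if every SEM with that diagram satisfies it.

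**Theorem 3:** Fix $n$ measured variables.

(a) The diagrams with uncorrelated latent errors fall into finitely many classes under structural equivalence, and hence under covariance equivalence up to closure.

(b) Every path diagram, with any latent variables, cycles and correlated errors, entails exactly the same constraints as some directed graph with at most $f(n)$ latent variables. Hence only finitely many sets of constraints occur.

### 4.2. *Extracting the Features Common to All Explanations*

A SEM is **faithful** if every constraint satisfied by its $\Sigma$ is entailed by its diagram. Almost all parameter values are faithful, because there are countably many constraints, and each one that is not entailed holds only on a set of measure zero.

We allow, but do not require, **background knowledge** of three kinds:

- that the diagram is acyclic;
- that it has no double-headed arrows;
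- that specified measured variables are, or are not, ancestors of others.

An **explanation** of $\Sigma$ is a faithful SEM with covariance matrix $\Sigma$ whose diagram has uncorrelated latent errors and agrees with the background knowledge. It may have any number of latent variables. A **formula** is a Boolean combination of polynomial equations and inequalities with rational coefficients.

**Theorem 4:** There is an algorithm which, given $n$, the background knowledge, and distinct measured variables $X$ and $Y$, outputs formulas $\alpha(\Sigma)$, $\alpha'(\Sigma)$ and $\phi(\Sigma,t)$. For every $\Sigma$ that has an explanation:

(a) $\alpha(\Sigma)$ holds if and only if $X$ is an ancestor of $Y$ in every explanation, and $\alpha'(\Sigma)$ holds if and only if it is an ancestor in some explanation;

(b) $\{t:\phi(\Sigma,t)\}$ is the closure of the set of total effects of $X$ on $Y$ in the explanations.

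Part (b) decides whether the effect is determined by $\Sigma$, and gives sharp bounds when it is not.

### 4.3. *Estimation When the Diagram Is Unknown*

Spirtes et al. (1998) ask when a function of the sample covariance matrix consistently estimates a coefficient of a given SEM. For total effects, we can answer the corresponding question when the diagram is not given.

**Theorem 5:** For each $n$, each choice of background knowledge, and each pair $X,Y$, there is a procedure based on the sample covariance matrix and sample size with the following property. Suppose that the observations are drawn independently from an explanation of $\Sigma$. With probability tending to one, the procedure correctly reports $\alpha(\Sigma)$, $\alpha'(\Sigma)$, and whether exactly one value of the total effect occurs among the explanations. If there is exactly one value, the procedure estimates it consistently.

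No procedure can do more, since two explanations with different effects give the same distribution to the sample.

### 4.4. *Replacing Correlated Errors by Latent Causes*

**Theorem 6:** It is decidable whether a given path diagram is covariance equivalent over $\mathbf O$, up to closure, to some directed graph with latent variables. The same holds for directed acyclic graphs. When such a graph exists, one can be computed.

## 5. Conclusion

Latent variables and feedback can produce only finitely many linear models of a given set of measurements, up to closure. Correlations among latent errors can produce infinitely many, but add no new sets of equality constraints. When latent errors are uncorrelated, a finite search therefore extracts every ancestor relation and total effect among measured variables that faithfulness allows us to infer.

We have not found the true order of growth of $f$. We have also not proved Theorem 1 for exact equality of the sets of covariance matrices. So Theorem 6 decides the question of Fox, Käufl and Drton only up to closure, and it does not give a graphical criterion.

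## 6. Proofs of Main Results

Eliminating latent variables amounts to taking a Schur complement of a sparse matrix. We first prove a bound for Schur complements, by showing that a large network contains many parallel edges, a large grid, or a long narrow strip, and that each can be simplified. We then restore the error terms.

Fix $k\ge1$. A **pattern** $\Pi$ is a finite bipartite graph whose vertices are called rows and columns. At most $k$ numbered columns are **inputs**, and at most $k$ numbered rows are **outputs**. The other vertices are **internal**, and we require that they have a perfect matching among themselves.

A **weighting** is a real matrix $W$ that is zero off the edges of $\Pi$. Use the index 1 for internal vertices and 0 for the others. The weighting is **admissible** if $W_{11}$ is invertible, and its **transfer matrix** is then

$$T(W)=W_{00}-W_{01}W_{11}^{-1}W_{10}.$$

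Thus each column $c$ carries a variable $z_c$, each internal row is a linear equation, and $T(W)$ gives the values of the output rows in terms of the inputs. Let $\mathcal T(\Pi)$ be the closure of the set of transfer matrices.

A weighting is **generic** if its weights are algebraically independent over the rationals. Generic weightings are admissible and dense. An edge $e$ is **redundant** if $\Pi-e$ is a pattern and $\mathcal T(\Pi-e)=\mathcal T(\Pi)$. For this equality it suffices that $T(W)\in\mathcal T(\Pi-e)$ for all generic $W$.

Fix a perfect matching. Rescaling internal rows does not change $T$, so we may give the matched edges weight $-1$. Merge each matched pair into one vertex, and direct every other edge from its column to its row. We call the result the **network** $N$. Each vertex of $N$ other than an input equals the weighted sum of its parents.

The entries of $T$ are sums, over directed walks, of products of weights. We read such sums as rational functions, all of which are defined at generic weights. We use the following standard fact (Mason 1972; Ingleton and Piff 1973). At generic weights, the matrix of walk sums from one set of vertices to another has rank equal to the maximum number of vertex-disjoint directed paths between them.

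**Lemma 1:** Suppose an internal row $v$ has degree at most two. Let $c$ be its matched column and $c'$ its other neighbor, if any. Delete $v$ and $c$, and join $c'$ to the remaining neighbors of $c$. This **contraction** leaves $\mathcal T$ unchanged. The same holds with rows and columns exchanged.

**Proof.** Using row $v$ to eliminate $z_c$ replaces $W_{uc'}$ by $W_{uc'}-W_{uc}W_{vc'}/W_{vc}$. It preserves admissibility and the transfer matrix. Every weighting of the new pattern arises in this way, with $W_{vc}=-1$ and $W_{vc'}=1$. Transposition gives the other case. ∴

A **minor** of $\Pi$ is a pattern obtained by contractions and edge deletions. By the preceding proof, every admissible weighting of a minor comes from an admissible weighting of $\Pi$, by using the removed rows to eliminate the removed columns.

Let $J$ be a set of ordered pairs of distinct elements of $\{1,\ldots,r\}$, and let $J^*$ be its reflexive and transitive closure. Write $E_{ji}$ for the matrix with a single 1 in position $(j,i)$. A **step** is a diagonal matrix, or a matrix $I+tE_{ji}$ with $(i,j)\in J$.

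**Lemma 2:** There is a computable nondecreasing function $p(r)\ge2$ such that every real matrix $M$ with $M_{ji}=0$ for $(i,j)\notin J^*$ is a product of $p(r)$ steps.

**Proof.** For distinct $i,j,l$,

$$(I+tE_{lj})(I+E_{ji})(I-tE_{lj})(I-E_{ji})=I+tE_{li}.$$

Induction along a shortest path shows that each $I+tE_{ji}$ with $i\ne j$ and $(i,j)\in J^*$ is a product of at most $4^r$ steps.

Divide the indices into classes of mutually reachable elements. We transform a vector $x$ into $Mx$ class by class, treating each class before any other class from which it can be reached. For a class $K$, first replace $x_K$ by $M_{KK}x_K$. By Gaussian elimination, this takes one diagonal matrix and at most $2|K|^2$ additions of a multiple of one coordinate to another. Then add the terms $M_{ji}x_i$ with $j\in K$ and $i\notin K$. The coordinates needed for these are still unchanged. Identity steps fill out the product. ∴

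We use Lemma 2 as follows. Suppose that $r$ disjoint directed paths, called **wires**, pass in the same order through $p(r)$ disjoint regions, called **slots**. A **jump** from wire $i$ to wire $j$ is a directed path from the first to the second with no other vertex on any wire. Suppose each slot contains a jump for every pair in $J$.

Give the edges of the wires weight 1. In each slot we can perform a step, either by rescaling one edge of each wire or by switching on one jump. So the wires, together with at most one jump per slot, form an acyclic graph that transmits any prescribed $M$ of the form in Lemma 2.

Let $S$ be a set of internal vertices of $N$. A set $F$ of edges of $N$ is **$S$-parallel** if every directed walk whose inner vertices avoid $S$ traverses edges of $F$ at most once in total.

**Lemma 3:** If $F$ is $S$-parallel, then $\mathcal T(\Pi)$ is the union of the sets $\mathcal T(\Pi-(F\setminus F'))$ over all $F'\subseteq F$ with $|F'|\le(k+|S|)^2$.

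**Proof.** Take generic weights and eliminate only the internal vertices outside $S$. No edge of $F$ lies on a cycle avoiding $S$, so the eliminated block stays invertible when the weights on $F$ vary.

The resulting Schur complement is an affine function of those weights, and has at most $(k+|S|)^2$ entries. Hence the same value is attained with at most that many nonzero weights on $F$. This value determines admissibility and $T$. Taking closures gives one inclusion, and the other is immediate. ∴

The **cylindrical grid** of order $h$ has $h$ concentric directed cycles and $2h$ disjoint radial paths. Each radial path meets each cycle once, and the radial paths run alternately inward and outward. We say that $N$ **contains** the grid if grid vertices can be represented by disjoint directed paths in $N$, possibly of length zero, and grid edges by paths from the end of one representative to the start of the next. The latter paths must be internally disjoint from each other and from the representatives. Since grid vertices have in-degree and out-degree at most two, this is containment as a butterfly minor.

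We need two published results.

1. There is a computable function $d$ such that every directed graph of directed tree-width at least $d(h)$ contains the grid of order $h$ (Kawarabayashi and Kreutzer 2015; Hatzel et al. 2024 give an elementary bound).
2. Suppose that every set $S$ of at most $s$ vertices is assigned a strong component of $N-S$, and that enlarging $S$ can only shrink the assigned component. Then $N$ has directed tree-width at least $s$ (Johnson et al. 2001).

Apply the second result to the components that carry more than half of a given mass on the vertices. This gives the following consequence.

> **(G)** Suppose $N$ does not contain the grid of order $h$. For any nonnegative masses on its vertices, there is a set $S$ of at most $d(h)$ vertices such that each strong component of $N-S$ has at most half the total mass.

**Lemma 4:** There is a computable function $h(k)$ such that if $N$ contains the grid of order $h(k)$, then $\Pi$ has a redundant edge.

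**Proof.** Take $h$ large enough to choose the following for $j=1,\ldots,2k(4k+1)+1$:

- disjoint bands $A_j$ of $k+1$ consecutive cycles;
- disjoint sectors $B_j$ of $2p(k+1)+1$ consecutive radial paths.

The **patch** $K_j$ consists of the representatives of the crossings of $A_j$ with $B_j$, and of the grid edges between them. Its **entries** are the $k+1$ vertices immediately before it on the cycles of $A_j$. Its **exits** are those immediately after it.

Each pair of consecutive radial paths supplies a slot with jumps in both directions between neighboring cycles. By Lemma 2, the patch can transmit any matrix from its entries to its exits. It can do so without using a fixed edge $e_j$ that lies on its last radial path, between two of its cycles.

We next find a patch whose entries and exits are adequate. Let $r_j\le k$ be the maximum number of disjoint paths in $N-K_j$ from the inputs to the entries of $K_j$. By Menger's theorem, a set $C_j$ of $r_j$ vertices meets all such paths. Call $j$ **bad** if $N-K_j$ contains more than $r_j$ disjoint paths from the inputs to parents of $K_j$. We claim that at most $k(4k+1)$ indices are bad.

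Say that $j$ **spoils** $i\ne j$ if $C_j$ meets the band $A_i$ or the sector $B_i$. Each $j$ spoils at most $2k$ indices. If $j$ does not spoil $i$, then every vertex of $K_i$ reaches an entry of $K_j$ while avoiding $K_j$ and $C_j$. Indeed, some cycle of $A_j$ misses $C_j$. Follow a cycle of $A_i$ to a radial path of $B_i$ running toward $A_j$, follow that path to the cycle that misses $C_j$, and follow this cycle to its entry.

Join two indices when one spoils the other. Every subgraph of this graph has a vertex of degree at most $4k$, so it can be colored with $4k+1$ colors. If the claim fails, there are therefore $k+1$ bad indices none of which spoils another.

Delete these $k+1$ patches. In what remains, take a maximum family of disjoint paths from the inputs to parents of the deleted patches, and let its size be $r\le k$. Then $r>r_j$ for each of the $k+1$ indices: take the paths witnessing that $j$ is bad, and stop each just before it first meets a deleted patch.

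Now assign each of the $r$ paths a deleted patch into which its last vertex points. Some $K_j$ is assigned to none. Each path can then be continued to an entry of $K_j$ while avoiding $K_j$ and $C_j$. So $C_j$ meets each of the $r$ paths, and $r\le r_j$. This contradiction proves the claim.

The same argument applies to exits and outputs, with all arrows reversed. Hence some patch $K=K_j$ is bad in neither sense.

Take generic weights. In $N-K$, let $T_0$ be the transfer matrix. Let $X$, $Y$ and $R$ be the matrices of walk sums in $N-K$ from inputs to entries, from exits to outputs, and from exits to entries. Splitting walks at their first and last visits to $K$ gives

$$T=T_0+\widehat Y\widehat\Delta\widehat X.$$

Here $\widehat X$ and $\widehat Y$ are defined like $X$ and $Y$, but with all parents and children of $K$ in place of its entries and exits. By the choice of $K$ and the fact about generic ranks, $\widehat X$ has the same row space as $X$, and $\widehat Y$ has the same column space as $Y$. So $T=T_0+Y\Delta X$ for some real matrix $\Delta$.

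Reweight the edges meeting $K$ so that the patch transmits a matrix $M$, and give weight zero to those not needed. If $I-RM$ is invertible, the weighting is admissible and has transfer matrix

$$T_0+YM(I-RM)^{-1}X.$$

There are matrices $\Delta'$ arbitrarily close to $\Delta$ with $I+R\Delta'$ invertible. The choice $M=\Delta'(I+R\Delta')^{-1}$ gives the transfer matrix $T_0+Y\Delta'X$. Hence $T\in\mathcal T(\Pi-e_j)$. ∴

**Lemma 5:** Suppose $q^{b+1}$ cells are arranged in a line, and a function from intervals of cells to $\{0,\ldots,b\}$ is monotone under inclusion. Then some interval, called a **window**, can be divided into $q$ consecutive intervals, called **blocks**, each having the same value as the window.

**Proof.** Divide the line into $q$ equal parts. If some part has a different value from the whole, repeat inside that part. By monotonicity this can happen at most $b$ times. ∴

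**Lemma 6:** There is a computable function $\ell(w)$ with the following property. Suppose every internal vertex of $\Pi$ has degree at least three. Suppose also that $U_0\supsetneq U_1\supsetneq\cdots\supsetneq U_{\ell(w)}$ are sets of internal vertices, each joined to its complement by at most $w$ edges. Then $\Pi$ has a redundant edge.

**Proof.** Here we work in $\Pi$ itself, without merging matched pairs. We begin with a way of changing weights locally.

Let $U$ be a set of internal vertices. An orientation of the edges meeting $U$ is **perfect** if each row in $U$ has exactly one outgoing edge and each column in $U$ has exactly one incoming edge. Call an edge **special** if it is directed from a row to a column. Making the matched edges special gives a perfect orientation. Reversing a directed path that begins and ends outside $U$ gives another. In a perfect orientation, edge-disjoint paths passing through $U$ share no vertex of $U$.

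To each edge $(v,c)$ with exactly one end in $U$, attach the quantity $W_{vc}z_c$. Solve each row of $U$ for the term on its outgoing edge. The part of the system in $U$ then becomes a network. An inner edge has **gain** $-1/W_{vc}$ if it is special, and $W_{vc}$ otherwise. The quantities on entering edges are the inputs of this network, and those on leaving edges are its outputs.

For generic $W$ this network has a unique solution for each input, and the rest of the system is affected by it only through its transfer matrix $T_U$. Hence:

> **(R)** Suppose the inner gains are changed, with the special gains kept nonzero. If the network in $U$ remains uniquely solvable and $T_U$ is unchanged, then the new weighting of $\Pi$ is admissible and has the same transfer matrix.

Arrange the cells $U_{i-1}\setminus U_i$ from left to right. Vertices outside $U_0$ lie to the left of all cells, and those in $U_{\ell(w)}$ lie to the right. We apply Lemma 5 four times, using the blocks of each application as the cells of the next. All four functions are bounded by $w^2$. So a computable choice of $\ell(w)$ leaves $q=2p(w)+5$ blocks at the end.

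*Step 1: remove long edges.* Apply Lemma 5 to the number of edges that join the left of an interval to its right. An edge that passes over a block must then pass over the whole window. So no edge that meets the window passes over a block. From now on we consider only edges that meet this window.

*Step 2: remove backward paths.* Start with a perfect orientation. A **forward path** of an interval is a directed path that enters from the left, has all its inner vertices in the interval, and leaves to the right. A **backward path** is defined in the opposite sense. Such a path contains a path of the same kind for every subinterval. Hence the maximum number of edge-disjoint paths of either kind is monotone.

Apply Lemma 5 to the number of backward paths, and let $b$ be its common value on the window and the blocks. Reverse $b$ edge-disjoint backward paths of the window. We claim that no block now has a backward path.

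By Menger's theorem, before the reversal each block could be divided into two parts with the following property. At most $b$ edges led from one part, together with everything to the right of the block, to the other part, together with everything to its left. Each of the $b$ reversed paths used at least one of these edges. So each used exactly one, and none crossed the division in the other direction. After the reversal, no edge crosses the division from right to left. This proves the claim.

*Step 3: choose wires.* In the new orientation, apply Lemma 5 to the number of forward paths. Call the window $U$ and the common value $r$. Fix $r$ disjoint forward paths of $U$ as wires.

*Step 4: make the jumps uniform.* For an interval, consider the set of pairs $(i,j)$, with $i\neq j$, for which some jump from wire $i$ to wire $j$ lies wholly in the interval. Apply Lemma 5 to the size of this set. We obtain consecutive blocks $Z_1,\ldots,Z_q$ inside $U$ such that each block has the same set $J$ as their union. Each $Z_t$ has no backward path, and its maximum number of disjoint forward paths is $r$.

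*Step 5: replace the middle.* Choose a set $C$ of $r$ edges meeting every forward path of $Z_2$. Choose $C'$ likewise for $Z_{q-1}$. Each wire contains exactly one edge of each set, so both sets are indexed by the wires.

Let $P$ be the set of vertices of $U$ reachable from edges entering on the left without using $C$. Let $Q$ be the set of vertices of $U$ that reach an edge leaving on the right without using $C'$. Then $P$ lies to the left of $Z_3$, and $Q$ lies to the right of $Z_{q-2}$. The part of a wire between $C$ and $C'$ avoids both $P$ and $Q$, since otherwise a forward walk would avoid $C$ or $C'$.

Because no block has a backward path, no walk crosses $U$ from right to left. For the same reason, walks that enter and leave on the left stay in $P$, and walks that enter and leave on the right stay in $Q$.

Split each remaining walk at its first edge in $C$ and its last edge in $C'$. This writes the left-to-right part of $T_U$ as $YMX$. The factor $X$ involves only boundary edges, edges within $P$, and $C$. The factor $Y$ involves only boundary edges, edges within $Q$, and $C'$. The matrix $M$ sums the walks from heads of $C$ to tails of $C'$.

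These last walks stay within $Z_1\cup\cdots\cup Z_q$, again because there are no backward paths. Each passage from one wire to another contains a jump. Hence $M_{ji}=0$ unless $(i,j)\in J^*$.

A wire never returns from $Z_{t+2}$ to $Z_t$. So $Z_4,Z_6,\ldots,Z_{q-3}$ are $p(w)$ slots, traversed in order by all the wires. By Lemma 2, the wires between $C$ and $C'$, together with chosen jumps in these slots, can transmit $M$. Special and non-special edges alternate along a wire, and every jump begins with a non-special edge. We can therefore give gain 1 to the special edges used, and place all other required gains on non-special edges.

Keep the old gains within $P$, within $Q$, on $C$ and $C'$, on boundary edges, and on the remaining special edges. Give gain zero to all other unused edges. The remaining special edges do not attach to $P$, $Q$, the wires or the chosen jumps. This is because a special edge is the only way into its column and the only way out of its row.

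Every remaining cycle lies within $P$ or within $Q$, where the gains are still generic. So the network is uniquely solvable. Its transfer matrix is still $T_U$, and (R) applies.

Finally, a vertex of $Z_5$ has degree at least three, so it has a non-special edge $e$ on no wire. This edge lies in no slot, and it receives weight zero for every generic $W$. Hence $e$ is redundant. ∴

Put $s=d(h(k))$, which we may take to be at least 1.

**Lemma 7:** For each $m\ge1$ there is a computable number $c(k,m)$ such that every pattern with more than $c(k,m)$ internal vertices has one of the following:

(i) an internal vertex of degree at most two;

(ii) a redundant edge;

(iii) an $S$-parallel set of more than $m$ edges, with $|S|\le s$.

**Proof.** Suppose that none of these holds. By Lemma 4, (G) applies to $N$.

Each of the following sets is $S$-parallel: the edges into $S$; the edges out of $S$; and the edges leaving an initial segment of a topological order of the strong components of $N-S$ for later components. Each therefore has at most $m$ members when $|S|\le s$. In particular, internal vertices of $N$ have degree at most $2m$.

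For a set $U$ of vertices, let $\partial U$ be the number of edges joining it to its complement. Put $w=4m(s+3)$. The set $U_0$ of all internal vertices has $\partial U_0\le2m$, since the edges out of inputs and the edges into outputs are each $\varnothing$-parallel. We show that any $U\subseteq U_0$ with $|U|\ge2$ and $\partial U\le w$ has a proper subset $U'$ with $|U'|\ge|U|/4$ and $\partial U'\le w$.

If $\partial U\le4m(s+2)$, remove any one vertex.

Otherwise, give each vertex of $U$ mass equal to the number of edges joining it to the complement of $U$. Give all other vertices mass zero, and take $S$ from (G). Inputs and outputs lie on no cycle and have no mass, so we may omit them from $S$. Order the strong components of $N-S$ topologically, and divide the vertices into four parts:

- the longest initial segment with mass at most $\partial U/2$;
- the next component;
- the remaining components;
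- the set $S$.

Each part has mass at most $\partial U/2$, and at most $4m$ edges join different parts. So each part meets $U$ in a set $U'$ with

$$\partial U'\le\partial U/2+4m<\partial U.$$

These are proper subsets of $U$, and the largest contains at least a quarter of its vertices.

If $|U_0|\ge4^{\ell(w)}$, repeating this construction gives the nested sets of Lemma 6. That lemma supplies a redundant edge, a contradiction. ∴

**Lemma 8:** There are computable functions $g$ and $c$ such that at most $g(k)$ different sets $\mathcal T(\Pi)$ occur, and every pattern has a minor with the same $\mathcal T$ and at most $c(k)$ internal vertices.

**Proof.** Put $m_1=(k+s)^2$. By Lemmas 1, 3 and 7, if $\Pi$ has more than $c(k,m_1)$ internal vertices, then $\mathcal T(\Pi)$ is a union of sets belonging to patterns with fewer edges. By induction, every $\mathcal T(\Pi)$ is a union of sets belonging to patterns with at most $c(k,m_1)$ internal vertices. There are finitely many of these patterns. Counting the possible unions gives $g(k)$.

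Now put $m_2=m_1g(k)$. Suppose that $F$ is $S$-parallel, with $|S|\le s$ and $|F|>m_2$. At most $g(k)$ different sets occur in the union in Lemma 3. Choose one subset $F'$ for each. Some edge of $F$ lies in none of the chosen subsets, and that edge is redundant.

Among the minors of $\Pi$ with the same $\mathcal T$, take one with fewest edges. It has none of the three features in Lemma 7 for $m=m_2$. So we may take $c(k)=c(k,m_2)$. ∴

**Proof of Theorem 1.** For $D\subseteq\mathbf L$, form a pattern $\Pi_D$ with a row and a column for each vertex of $G$, and an extra column $\xi_v$ for each $v\in D$. Join row $v$ to:

- column $u$, when $u\to v$;
- column $v$, when $v$ is latent;
- column $\xi_v$, when $v\in D$.

The outputs are the measured rows. The inputs are the measured columns and the $\xi_v$. A transfer matrix has the form $(\Lambda,\Gamma)$, where the columns of $\Gamma$ are arbitrary multiples of the columns $H_v$ of $H$, for $v\in D$.

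Let $\mathcal F_D$ be the closure of the set of pairs

$$(\Lambda,\ \Omega_{\mathbf{OO}}+\Gamma\Gamma^{\mathsf T}),$$

where $(\Lambda,\Gamma)\in\mathcal T(\Pi_D)$ and $\Omega_{\mathbf{OO}}$ is any positive definite matrix allowed by $G$. These are the limits of structural forms in which the latent variables outside $D$ have error variance zero. So $\mathcal F_D\subseteq\mathcal F(G)$, and $\mathcal F_D$ increases with $D$.

Because the latent errors are uncorrelated,

$$\Psi=\Omega_{\mathbf{OO}}+\sum_{v\in\mathbf L}\Omega_{vv}H_vH_v^{\mathsf T}.$$

By Carathéodory's theorem for cones, this sum is a nonnegative combination of at most $\nu=n(n+1)/2$ of its terms. Hence $\mathcal F(G)$ is the union of the sets $\mathcal F_D$ with $|D|\le\nu$.

By Lemma 8, at most $g(n+\nu)$ of these sets are different. Choose one $D$ for each, and let $D^*$ be their union. Then $|D^*|\le\nu g(n+\nu)$ and $\mathcal F_{D^*}=\mathcal F(G)$.

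Apply Lemma 8 to $\Pi_{D^*}$, with $k=n+\nu g(n+\nu)$, to obtain a minor $\Pi'$. Form $G'$ from the network of $\Pi'$ as follows.

1. Identify the input and the output belonging to each measured variable.
2. Treat the internal vertices and the $\xi_v$ as latent variables.
3. Replace any loop $X\to X$ by $X\to T\to X$, with a new latent variable $T$.
4. Copy the double-headed arrows of $G$.

There are at most $f(n)=c(k)+k$ latent variables.

Letting the error variances of all latent variables other than the $\xi_v$ tend to zero shows that $\mathcal F(G')\supseteq\mathcal F_{D^*}=\mathcal F(G)$.

Conversely, take a SEM with diagram $G'$. The error of a variable $T$ from step 3 can be absorbed into $\varepsilon_X$. What remains is an admissible weighting of $\Pi'$, with an independent error in each internal equation. Lift it to an admissible weighting of $\Pi_{D^*}$, putting no errors in the removed equations. This preserves the structural form.

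Each $\xi_v$ now occurs only in the equation of $v$, and can be absorbed into its error. Perturb the weights so that each latent variable has a nonzero coefficient in its own equation, and rescale the equations. Add small positive error variances where needed. The result is a SEM with diagram $G$ whose structural form is arbitrarily close to the given one. So $\mathcal F(G')\subseteq\mathcal F(G)$.

If $G$ is acyclic, the internal perfect matching is unique. Deletions therefore remove only directed edges, and contractions bypass latent variables. Neither operation creates a cycle. ∴

**Proof of Theorem 2.** Let $U_i$ be $T_i$ multiplied by its coefficient in the equation of $X_{i\bmod3}$. Read subscripts of $U$ modulo $\ell$. Then

$$\sum_a\operatorname{Var}X_a\ge\sum_i\operatorname{Var}U_i,\qquad \sum_{a<b}\operatorname{Cov}(X_a,X_b)=\sum_i\operatorname{Cov}(U_i,U_{i+1}).$$

Let $w_i$ be the unit vector in the plane at angle $i\pi(\ell-1)/\ell$. Since $\ell$ is odd, $w_{\ell+1}=w_1$. Consecutive vectors have inner product $-\cos(\pi/\ell)$. Hence

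$$0\le E\Big\|\sum_iU_iw_i\Big\|^2=\sum_i\operatorname{Var}U_i-2\cos(\pi/\ell)\sum_i\operatorname{Cov}(U_i,U_{i+1}).$$

It follows that

$$\sum_a\sigma_{aa}\ge2\cos(\pi/\ell)\sum_{a<b}\sigma_{ab}$$

throughout $\mathcal C(G^{(\ell)})$. This proves necessity.

For sufficiency, give each $T_i$ variance 1 and give neighbors covariance $\rho$. The least eigenvalue of this matrix is $1-2\rho\cos(\pi/\ell)$, which is positive when $\rho$ is below the bound. Give every directed edge the coefficient $\sqrt{3/\ell}$, and let the measured error variances tend to zero. The limit is the required matrix. The bound itself is attained in the closure. ∴

**Proof of Theorem 3.** Part (a) follows from Theorem 1.

For (b), replace every edge $u\leftrightarrow v$ by a new latent parent of $u$ and $v$, as in Spirtes et al. (1998). Absorbing the new variables into the errors gives matrices $\Omega$ allowed by $G$. Every strictly diagonally dominant allowed matrix arises in this way, and these form a nonempty open subset of the allowed matrices.

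A constraint evaluated at $\Sigma$ is a rational function of $(B,\Omega)$. It vanishes identically if it vanishes on an open set. So the two diagrams entail the same constraints. Apply Theorem 1 to the new directed graph. ∴

The remaining proofs use standard facts about semialgebraic sets (Bochnak, Coste and Roy 1998). Quantifiers can be eliminated effectively, and so images, closures and dimensions can be computed. A point of a $d$-dimensional set defined over the rationals has transcendence degree at most $d$.

We also use Hardt's triviality theorem. If $A\subseteq C\times\mathbb R^m$ and $C$ are semialgebraic, it partitions $C$ into finitely many semialgebraic pieces over each of which the pair $(C\times\mathbb R^m,A)$ is a product, by a homeomorphism that preserves fibers. At a point interior to its piece relative to $C$, the fiber of the closure of $A$ therefore equals the closure of the fiber. The other points form a set of dimension less than $\dim C$.

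**Proof of Theorem 4.** List the diagrams $G_1,\ldots,G_u$ that have uncorrelated latent errors, have at most $f(n)$ latent variables, and agree with the background knowledge. Let $A_i$ be the set of pairs $(\Sigma,\Lambda)$ generated by $G_i$, and let $d_i=\dim\mathcal C(G_i)$. These are computable and defined over the rationals.

The constraints entailed by $G_i$ form a prime ideal of dimension $d_i$. Those satisfied by $\Sigma$ form a prime ideal whose dimension $\delta(\Sigma)$ is the transcendence degree of its entries. If $\Sigma\in\mathcal C(G_i)$, the first ideal is contained in the second. So $\delta(\Sigma)\le d_i$, with equality exactly when the ideals coincide.

Take any explanation of $\Sigma$, with coefficient matrix $\Lambda$. By Theorem 1, its diagram is structurally equivalent to some $G_i$. The two diagrams have the same ancestor relations among measured variables and entail the same constraints. Hence $d_i=\delta(\Sigma)$, and $(\Sigma,\Lambda)$ lies in the closure of $A_i$.

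Consider the points at which the fiber of this closure differs from the closure of the fiber. They form a set defined over the rationals, of dimension less than $d_i$, so $\Sigma$ is not one of them. Thus $\Lambda$ is a limit of matrices $\Lambda'$ with $(\Sigma,\Lambda')\in A_i$. Each of these comes from an explanation of the same $\Sigma$ with diagram $G_i$.

Explanations from the finite list therefore realize all the possible ancestor relations. They also realize a dense subset of the possible total effects, since the total effect is continuous on the open set where it is defined.

Call $i$ **active** at $\Sigma$ if $G_i$ generates $\Sigma$ and $d_i$ is least among the indices for which this is so. If $\Sigma$ has an explanation, that least value is $\delta(\Sigma)$. So the explanations from the list are exactly the SEMs with covariance matrix $\Sigma$ and an active diagram. The assertions in (a) and (b) are now first-order statements about finitely many semialgebraic sets. Eliminating quantifiers gives $\alpha$, $\alpha'$ and $\phi$. ∴

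**Proof of Theorem 5.** Let the sample size be $m$. Among the sets $\mathcal C(G_i)$ within distance $m^{-1/3}$ of the sample covariance matrix, choose one of least dimension. Let $\widetilde\Sigma$ be a point of it nearest to the sample covariance matrix. Evaluate the formulas of Theorem 4 at $\widetilde\Sigma$, and report $t$ if it is the only solution of $\phi(\widetilde\Sigma,t)$. If no set is close enough, report anything.

The sets are closed and finite in number, and the sampling error is $O_p(m^{-1/2})$. So with probability tending to one, the chosen set contains $\Sigma$ and has dimension $\delta(\Sigma)$. Then $\widetilde\Sigma$ satisfies every constraint that $\Sigma$ satisfies. Also, $\widetilde\Sigma$ converges to $\Sigma$ in probability.

Consequently, with probability tending to one, any fixed rational polynomial has the same sign at both matrices, and any fixed formula has the same truth value. Apply this to $\alpha$, to $\alpha'$, and to the statement that $\phi$ has exactly one solution. Applying it also to the statement that this solution lies in a given interval with rational endpoints gives consistency. ∴

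**Proof of Theorem 6.** By Theorem 1, it suffices to examine the directed graphs, or directed acyclic graphs, with at most $f(n)$ latent variables. For each of them, equality of its set $\mathcal C$ with that of the given diagram is decidable by quantifier elimination. ∴

## Bibliography

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Dai, H., Albrecht, I., Spirtes, P., and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.

Drton, M., Sturmfels, B., and Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probability Theory and Related Fields*, **138**, 463–493.

Entner, D., Hoyer, P., and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *Artificial Intelligence and Statistics*.

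Evans, R. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, **43**, 625–648.

Fox, C., Käufl, A., and Drton, M. (2015). On the causal interpretation of acyclic mixed graphs under multivariate normality. *Linear Algebra and its Applications*, **473**, 93–113.

Hatzel, M., Kreutzer, S., Milani, M., and Muzi, I. (2024). Cycles of well-linked sets and an elementary bound for the directed grid theorem. *Foundations of Computer Science*.

Ingleton, A., and Piff, M. (1973). Gammoids and transversal matroids. *Journal of Combinatorial Theory B*, **15**, 51–68.

Johnson, T., Robertson, N., Seymour, P., and Thomas, R. (2001). Directed tree-width. *Journal of Combinatorial Theory B*, **82**, 138–154.

Kawarabayashi, K., and Kreutzer, S. (2015). The directed grid theorem. *Symposium on Theory of Computing*, 655–664.

Kratsch, S., and Wahlström, M. (2012). Representative sets and irrelevant vertices: new tools for kernelization. *Foundations of Computer Science*, 450–459.

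Mason, J. (1972). On a class of matroids arising from paths in graphs. *Proceedings of the London Mathematical Society*, **25**, 55–74.

Ng, I., Dong, X., Dai, H., Huang, B., Spirtes, P., and Zhang, K. (2024). Score-based causal discovery of latent variable causal models. *International Conference on Machine Learning*. arXiv:2605.20396.

Postnikov, A. (2006). Total positivity, Grassmannians, and networks. arXiv:math/0609764.

Robertson, N., and Seymour, P. (1995). Graph minors XIII: the disjoint paths problem. *Journal of Combinatorial Theory B*, **63**, 65–110.

Spirtes, P., Richardson, T., Meek, C., Scheines, R., and Glymour, C. (1998). Using path diagrams as a structural equation modeling tool. *Sociological Methods and Research*, **27**, 182–225. Also Technical Report CMU-PHIL-82.

Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*, **38**, 1665–1685.

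van Ommen, T. (2024). Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. *Uncertainty in Artificial Intelligence*. arXiv:2406.09049.

van Ommen, T., and Mooij, J. (2017). Algebraic equivalence of linear structural equation models. *Uncertainty in Artificial Intelligence*. arXiv:1807.03527.

Xie, F., Chen, Z., Luo, S., Miao, W., Cai, R., and Geng, Z. (2024). Automating the selection of proxy variables of unmeasured confounders. *International Conference on Machine Learning*. arXiv:2405.16130.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, **172**, 1873–1896.
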